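# A Short Proof of Large Support for Kernel Mixture Priors on Compact Metric Spaces with an Application to Planar Shapes

Claude

*Autonomous unpublished manuscript*

## SUMMARY

Kernel mixtures are a standard source of priors for densities of directions and shapes. A theorem of Bhattacharya and Dunson states that a location mixture prior on a compact metric space gives positive probability to every uniform neighborhood of a continuous density. It requires the kernel to be continuous at small scales and to approximate the identity, and the mixing prior to support the true distribution at arbitrarily small scales. This note proves the theorem, with its assumptions unchanged, from one inequality and the uniform continuity of continuous functions on compact sets. When the true density is also positive, the same argument gives the accompanying Kullback–Leibler results for location and location-scale mixtures. The kernel assumptions are verified for the complex Watson distribution without using coordinates.

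*Some key words:* Compact metric space; Complex Watson distribution; Kernel mixture; Kullback–Leibler property; Planar shape space; Uniform support.

## 1. INTRODUCTION

Directions, axes and planar shapes take values in compact manifolds, and estimating their densities calls for methods adapted to such spaces. Pelletier (2005) studied frequentist kernel estimators in this setting. On the Bayesian side, the usual construction mixes a kernel over a random probability measure, often a Dirichlet process (Ferguson, 1973; Lo, 1984). A basic question is which densities lie in the support of the resulting prior, since the posterior is weakly consistent at each density in the Kullback–Leibler support (Schwartz, 1965).

Wu & Ghosal (2008) gave sufficient conditions for the Kullback–Leibler property and checked them for many Euclidean kernels. Building on their work, Bhattacharya & Dunson (2010) obtained support in the uniform norm on an arbitrary compact metric space. That theory was developed further by Bhattacharya & Dunson (2012) and applied to Stiefel manifolds by Lin et al. (2013). Related support theorems are due to Binette & Guillotte (2018) for sieve priors, and to Iturriaga et al. (2022) for dependent Dirichlet process mixtures, whose continuity properties they also study.

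The proof of Bhattacharya & Dunson (2010) constructs a product neighborhood of the mixing measure and the scale. It splits the error into three parts and chooses the scale neighborhood by an equicontinuity argument. It then proves a second equicontinuity statement, uniform over all mixing measures, covers the space of observations and scales by finitely many balls, and splits the error into three parts again. We know of no shorter proof in the later literature.

This construction can be dropped if the evaluation point is allowed to move together with the mixing measure and the scale. One then needs only the convergence of a sequence of real numbers, which follows by applying weak convergence to a single test function. Uniformity in the evaluation point is a consequence of compactness, and the theorem reduces to the fact that the preimage of an open ball under a continuous map is open.

The results stated below are those of Bhattacharya & Dunson (2010), and our contribution is the shorter route to them. The tools are classical. Lemma 1 in the Appendix is a form of the Heine–Cantor theorem, and an elementary case of the exponential law for function spaces (Fox, 1945). Inequality (A1) is the usual way to show that an integral is jointly continuous in the integrand and the measure; see Aliprantis & Border (2006, Ch. 15). The uniform convergence we need could also be deduced from the theorem of Ranga Rao (1962) on equicontinuous classes, but we do not use that theorem.

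## 2. SUPPORT OF MIXTURE PRIORS ON COMPACT METRIC SPACES

Fix a compact metric space $M$ with a Borel measure $\lambda$. Write $C(M)$ for the continuous real functions on $M$, with the uniform norm $\|\cdot\|_\infty$. The kernel $K(m;\mu,\sigma)$ is a nonnegative measurable function on $M\times M\times\mathbb R^+$ that integrates to one in $m$ with respect to $\lambda$. The location and location-scale mixtures are

$$f(m;P,\sigma)=\int_M K(m;\mu,\sigma)P(d\mu),\tag{1}$$

$$g(m;Q)=\int_{M\times\mathbb R^+}K(m;\mu,\sigma)Q(d\mu\,d\sigma),\tag{2}$$

with Borel priors $(P,\sigma)\sim\Pi_1$ and $Q\sim\Pi_2$. We do not require $P$ and $\sigma$ to be independent.

For a separable metric space $S$, let $\mathcal M(S)$ be the set of probability measures on $S$ with the weak topology. This topology is metrizable (Parthasarathy, 1967, Theorem II.6.2), so continuity can be checked along sequences. A point belongs to $\operatorname{supp}(\Pi)$ when every open set containing it has positive $\Pi$-probability. The true density is $f_0$, and $F_0(d\mu)=f_0(\mu)\lambda(d\mu)$. The assumptions and results in this section and the next are numbered as in Bhattacharya & Dunson (2010).

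**ASSUMPTION 1.** There is a $\sigma_0>0$ for which the restriction of $K$ to $M\times M\times(0,\sigma_0)$ is continuous.

**ASSUMPTION 2.** If $\phi\in C(M)$, then $\int_M K(\cdot\,;\mu,\sigma)\phi(\mu)\lambda(d\mu)\to\phi$ uniformly on $M$ as $\sigma\to0$.

**ASSUMPTION 3.** There are arbitrarily small $\sigma>0$ with $(F_0,\sigma)\in\operatorname{supp}(\Pi_1)$.

**ASSUMPTION 4.** The density $f_0$ belongs to $C(M)$.

**THEOREM 1.** *If Assumptions 1–4 hold, then for every $\epsilon>0$,*

$$\Pi_1\Big\{(P,\sigma):\sup_{m\in M}|f_0(m)-f(m;P,\sigma)|<\epsilon\Big\}>0.$$

For a density $q$, put $\mathrm{KL}(f_0,q)=\int_M f_0\log(f_0/q)\,d\lambda$. To pass from the uniform norm to this divergence we use positivity.

**ASSUMPTION 5.** The density $f_0$ has no zeros on $M$.

**COROLLARY 1.** *If Assumptions 1–5 hold, then for every $\epsilon>0$ the event $\mathrm{KL}\{f_0,f(\cdot\,;P,\sigma)\}<\epsilon$ has positive probability under $\Pi_1$.*

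For model (2), the following condition takes the place of Assumption 3.

**ASSUMPTION 6.** There are arbitrarily small $\sigma>0$ with $F_0\otimes\delta_\sigma\in\operatorname{supp}(\Pi_2)$.

**THEOREM 2.** *If Assumptions 1, 2 and 4–6 hold, then for every $\epsilon>0$ the event $\mathrm{KL}\{f_0,g(\cdot\,;Q)\}<\epsilon$ has positive probability under $\Pi_2$.*

The proofs are in the Appendix. Each shows that the event in question contains an open set meeting the support of the prior.

## 3. COMPLEX WATSON MIXTURES ON THE PLANAR SHAPE SPACE

For $k>2$, the space $\Sigma_2^k$ of shapes of $k$ planar landmarks consists of the classes $[z]=\{e^{i\theta}z:\theta\in\mathbb R\}$ of unit vectors $z\in\mathbb C^{k-1}$ (Kendall, 1984). It is compact under the extrinsic distance

$$d_E([z],[\nu])=\{2(1-|z^*\nu|^2)\}^{1/2},$$

where $z^*$ is the conjugate transpose of $z$. We take $\lambda$ to be the Riemannian volume $V$, which is finite and is positive on nonempty open sets. The unitary group acts transitively on $\Sigma_2^k$ and preserves both $d_E$ and $V$. The complex Watson kernel (Dryden & Mardia, 1998) is

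$$K([z];[\nu],\sigma)=c(\sigma)^{-1}\exp(|z^*\nu|^2/\sigma),\tag{3}$$

with normalizing constant $c(\sigma)$.

**PROPOSITION 1.** *The kernel (3) satisfies Assumptions 1 and 2.*

The original proof uses Kent's coordinates and an explicit formula for $c(\sigma)$. Ours needs only a lower bound on the normalizing constant, obtained by integrating over a small ball as in Laplace's method.

As an example, suppose that the prior for $P$ has full weak support and that $\sigma^{-1}$ is independently gamma distributed. Assumption 3 then holds for every $F_0$. The complex Watson mixture prior therefore has every continuous density on $\Sigma_2^k$ in its uniform support, and every positive continuous density in its Kullback–Leibler support.

## APPENDIX 1

### *Lemma 1*

**LEMMA 1.** *Let $X$ and $Y$ be metric spaces, with $X$ compact, and let $H:X\times Y\to\mathbb R$ be continuous. If $y_n\to y$, then $H(\cdot,y_n)\to H(\cdot,y)$ uniformly on $X$.*

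*Proof.* The set $X\times\{y,y_1,y_2,\ldots\}$ is compact, so $H$ is uniformly continuous on it. The distance from $(x,y_n)$ to $(x,y)$ does not depend on $x$ and tends to zero. □

### *Proof of Theorem 1*

*Proof.* Let $(m_n,P_n,\sigma_n)\to(m,P,\sigma)$ in $M\times\mathcal M(M)\times(0,\sigma_0)$. Adding and subtracting $f(m;P_n,\sigma)$ gives

$$
\begin{aligned}
|f(m_n;P_n,\sigma_n)-f(m;P,\sigma)|\le{}&\sup_{\mu\in M}|K(m_n;\mu,\sigma_n)-K(m;\mu,\sigma)|\\
&+\Big|\int_M K(m;\mu,\sigma)(P_n-P)(d\mu)\Big|.
\end{aligned}\tag{A1}
$$

Since $K$ is continuous by Assumption 1, the first term tends to zero by Lemma 1 and the second by the definition of weak convergence. Thus $f$ is jointly continuous. Lemma 1, now applied to $f$, shows that $(P,\sigma)\mapsto f(\cdot\,;P,\sigma)$ is continuous from $\mathcal M(M)\times(0,\sigma_0)$ into $C(M)$. As $f_0\in C(M)$ by Assumption 4, the set

$$U=\{(P,\sigma):\sigma<\sigma_0,\ \|f_0-f(\cdot\,;P,\sigma)\|_\infty<\epsilon\}$$

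is open. By Assumption 2 with $\phi=f_0$, it contains $(F_0,\sigma)$ for all small $\sigma$. By Assumption 3, one of these points lies in $\operatorname{supp}(\Pi_1)$. Hence $\Pi_1(U)>0$. □

### *Proof of Corollary 1*

*Proof.* Put

$$G=\{\phi\in C(M):\phi(m)>e^{-\epsilon}f_0(m)\text{ for all }m\in M\}.\tag{A2}$$

This set is open in $C(M)$, because a positive continuous function on $M$ has a positive minimum. It contains $f_0$ by Assumptions 4 and 5, so Theorem 1 shows that $f(\cdot\,;P,\sigma)\in G$ with positive probability. Any density $q$ bounded below by a member of $G$ satisfies $\log(f_0/q)<\epsilon$ everywhere, and hence $\mathrm{KL}(f_0,q)<\epsilon$. □

### *Proof of Theorem 2*

Like Bhattacharya & Dunson (2010), we discard the scales outside a compact interval. Doing so with a continuous cutoff lets us reuse the argument for Theorem 1.

*Proof.* Let $G$ be as in (A2). By Assumptions 1 and 2, $f(\cdot\,;F_0,\tau)\in G$ for all small $\tau$. Use Assumption 6 to choose such a $\tau<\sigma_0$ with $Q_0=F_0\otimes\delta_\tau\in\operatorname{supp}(\Pi_2)$. Take a continuous $\chi:\mathbb R^+\to[0,1]$ that equals one at $\tau$ and vanishes outside a compact interval $J\subset(0,\sigma_0)$. Then $L(m;\mu,\sigma)=\chi(\sigma)K(m;\mu,\sigma)$ is bounded and continuous on $M\times M\times\mathbb R^+$, and

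$$h(m;Q)=\int L(m;\mu,\sigma)Q(d\mu\,d\sigma)\le g(m;Q).$$

If $(m_n,Q_n)\to(m,Q)$, then, as in (A1),

$$
\begin{aligned}
|h(m_n;Q_n)-h(m;Q)|\le{}&\sup_{(\mu,\sigma)\in M\times J}|L(m_n;\mu,\sigma)-L(m;\mu,\sigma)|\\
&+\Big|\int L(m;\mu,\sigma)(Q_n-Q)(d\mu\,d\sigma)\Big|,
\end{aligned}
$$

which tends to zero by Lemma 1 and weak convergence. By Lemma 1 again, $Q\mapsto h(\cdot\,;Q)$ is continuous into $C(M)$, so $\{Q:h(\cdot\,;Q)\in G\}$ is open. This set contains $Q_0$, because $h(\cdot\,;Q_0)=f(\cdot\,;F_0,\tau)$, and so it has positive probability. For each $Q$ in it, $g(\cdot\,;Q)$ is bounded below by a member of $G$. Therefore $\mathrm{KL}\{f_0,g(\cdot\,;Q)\}<\epsilon$. □

### *Proof of Proposition 1*

*Proof.* Since $|z^*\nu|^2=1-d_E^2([z],[\nu])/2$, the kernel is symmetric in $m$ and $\mu$ and can be written as

$$K(m;\mu,\sigma)=\frac{\exp\{-d_E^2(m,\mu)/(2\sigma)\}}{Z(\sigma)},\qquad Z(\sigma)=\int\exp\{-d_E^2(m,\mu)/(2\sigma)\}V(d\mu).$$

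By unitary invariance, $Z(\sigma)$ does not depend on $m$. It is positive, and it is continuous in $\sigma$ by dominated convergence. This gives Assumption 1.

Fix $\delta>0$. All balls of radius $\delta$ have the same volume $v_\delta>0$, and integrating over the ball centered at $m$ gives $Z(\sigma)\ge v_\delta\exp\{-\delta^2/(2\sigma)\}$. Consequently,

$$K(m;\mu,\sigma)\le v_\delta^{-1}\exp\{-3\delta^2/(2\sigma)\}\qquad\text{whenever }d_E(m,\mu)\ge2\delta.$$

Let $\phi\in C(\Sigma_2^k)$ have modulus of continuity $\omega$. Using $\int K(m;\mu,\sigma)V(d\mu)=1$ and splitting the integral at distance $2\delta$ from $m$, we obtain

$$\sup_m\Big|\phi(m)-\int K(m;\mu,\sigma)\phi(\mu)V(d\mu)\Big|\le\omega(2\delta)+\frac{2\|\phi\|_\infty V(\Sigma_2^k)}{v_\delta}\exp\Big(-\frac{3\delta^2}{2\sigma}\Big).$$

Letting first $\sigma\to0$ and then $\delta\to0$ gives Assumption 2. □
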